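# Irregular MacKay–Neal Codes in the Limit of Strong Message Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed non-erasure channel, uncoupled low-density parity-check ensembles with regular checks cannot approach Shannon's limit under belief propagation. We ask whether message bias can replace check irregularity in MacKay–Neal codes. Our ensembles have regular checks, a regular noise matrix of weight $L$, irregular message columns, and message bits equal to one with probability $p$. We prove that the best rate at which density evolution reaches errorless decoding tends to capacity as $p\to0$. This holds on every non-trivial binary-input memoryless symmetric channel for $L=2$, and under an explicit low-noise condition for $L\ge3$. In the same cases we find the limiting spinodal point exactly, and show that $k$ distinct column weights leave a limiting gap of order $1/k$. The convergence is necessarily slow, because column weights are integers. For small $p$ the gap is at least a fixed negative power of $\ln(1/p)$ if $L\ge3$, which matches our construction up to the exponent. It is at least $\exp(-O(\sqrt{\ln(1/p)}))$ if $L=2$.

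## 1. Introduction

A sparse-graph code has two critical noise levels. The thermodynamic transition limits optimal decoding, while the spinodal point limits practical decoding by belief propagation (BP). A central aim of code design is to bring the second close to Shannon's limit.

The codes of MacKay and Neal (MN) [2] offer an unusual design parameter, the bias of the message. Vicente, Saad and Kabashima [1] studied MN codes with regular checks and two message column weights, those of *ordinary* and *elite* bits. They found that irregularity raises the spinodal point, and that for many constructions BP needs a biased message to work at all. They also noted, following [2], that any fixed construction with biased messages lies strictly below Shannon's limit. This leaves open how far bias and irregularity together can move the spinodal point.

Much has been learnt since. Unbiased MN codes attain capacity at suitable fixed degrees under optimal decoding [3], and under BP if they are spatially coupled [4]. Related uncoupled ensembles do so on the erasure channel [5]. For biased messages, computed BP thresholds come within about 1 dB of capacity with protographs [6] and 0.15 dB with coupling [7].

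For ordinary low-density parity-check (LDPC) codes, Mergen recently showed that uncoupled ensembles can attain capacity under BP (see the account in [8]). Kudekar and Urbanke [8, Theorems 2 and 3] proved that degrees polynomial in the inverse gap suffice. They also proved that, on any fixed non-erasure channel, the checks must become unboundedly irregular.

We show that the biased ensembles of [1] need neither irregular checks nor coupling. This does not conflict with [8], since the message prior acts as a second channel which the designer is free to vary. Write $\ell=\ln[(1-p)/p]$, and let $\Delta(p)$ be the infimum of the gap to capacity over ensembles with bias $p$ that BP decodes. As $p\to0$ we obtain

$$\ell^{-405}\le\Delta(p)\le\ell^{-1/2+o(1)}\quad(L\ge3),\qquad e^{-O(\sqrt\ell)}\le\Delta(p)\le\ell^{-1/2+o(1)}\quad(L=2).$$

The upper bounds assume condition (A) of Section 3. It always holds for $L=2$. For $L=3$ on the binary symmetric channel (BSC) it requires a flip rate $f<(2-\sqrt3)/4\approx0.067$. Under (A) we also determine the limiting spinodal point for any fixed number of column weights. The exponent 405 has not been optimised.

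The construction is modelled on power allocation in sparse superposition codes for the Gaussian channel, due to Barron and Joseph [9] and analysed under message passing in [10]. The extension of those codes to other channels in [11] uses spatial coupling. Here superposition is modulo 2, and column weight plays the part of power. Our free energy calculations adapt the potential of [13], the area theorem [14] and [8, Lemma 1]. The lower bounds come from a mechanism different from the near-stability analysis of [8]: consecutive integer weights are decoded at separated levels, and BP has to jump between them.

Section 2 defines the codes. Section 3 treats the noise bits, and Section 4 gives criteria for the success and failure of BP. These locate the spinodal point in Section 5 and bound its approach to Shannon's limit in Section 6. Section 7 concludes.

## 2. Irregular MN codes with biased messages

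The message $\boldsymbol\xi\in\{0,1\}^N$ has independent bits equal to one with probability $p<1/2$. The transmitted word is $\boldsymbol C_n^{-1}\boldsymbol C_s\boldsymbol\xi$ (mod 2). The $M\times M$ matrix $\boldsymbol C_n$ has $L\ge2$ ones in each row and column. The $M\times N$ matrix $\boldsymbol C_s$ has $K$ ones in each row, and a fraction $w_C$ of its ones lie in columns of weight $C$. Finitely many weights are used, all at least 2.

As in [1], we work with the design rate and disregard the rank deficiency of a random $\boldsymbol C_n$. Information is measured in nats, and $H_2$ is the binary entropy. Define the *load*

$$\Lambda_C=Kp\sum_{C'\le C}w_{C'}.$$

It is the mean number of non-zero message bits of weight at most $C$ in a check. The rate is

$$R=H_2(p)\frac NM=\frac{H_2(p)}p\sum_C\frac{\Lambda_C-\Lambda_{C-1}}C,\qquad \ell\le\frac{H_2(p)}p\le\ell+2.\tag{1}$$

After the usual gauge transformation, a BP message is a number $x\in[-1,1]$ with a *symmetric* law: given $|x|$, it is negative with probability $Z=(1-|x|)/2$. Its field is $h=2\,\mathrm{atanh}\,x$. Let $[t]$ be the symmetric law with $|x|=t$. For independent messages with laws $a$ and $b$, let $a\otimes b$ be the law of their product and $a*b$ the law obtained by adding their fields. We use

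$$m_r(a)=\mathbb Ex^{2r},\quad e(a)=\mathbb EZ,\quad B(a)=\mathbb E\sqrt{1-x^2},\quad H(a)=\mathbb EH_2(Z),\quad F_a(z)=\mathbb E\min(Z,z).$$

Write $a\preceq b$, meaning that $a$ is a degraded version of $b$, if $F_a\ge F_b$ on $[0,1/2]$. Equivalently, $\mathbb E_a\phi\le\mathbb E_b\phi$ for every continuous even convex $\phi$. The following facts are standard [12, Chapter 4].

* Symmetric laws form a weakly compact set, on which $*$ and $\otimes$ are continuous. Both operations, mixtures and limits preserve $\preceq$.
* $[0]\preceq a\otimes b\preceq a\preceq a*b\preceq[1]$, and $[1-2e(a)]\preceq a$.
* $B$ is multiplicative under $*$. Under $\otimes$, each $m_r$ is multiplicative, while $B$, $e$ and $F(z)$ are subadditive. Also $B\le\sqrt{1-m_1}\le2\sqrt e$.
* With $\gamma_r=1/[2r(2r-1)]$, so that $\sum_{r\ge1}\gamma_r=\ln2$,

$$H(a)=\ln2-\sum_r\gamma_rm_r(a),\qquad H(a*b)+H(a\otimes b)=H(a)+H(b).\tag{2}$$

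The message prior is $\pi_0=[1-2p]$. The Bayes error of a bit with this prior and evidence $a$ is

$$e(\pi_0*a)=p\,\mathbb E_a\min(1,e^{\ell-h}).\tag{3}$$

The channel is a symmetric law $\rho_0$ with $\beta=B(\rho_0)\in(0,1)$ and capacity $R_c=\ln2-H(\rho_0)$. For the BSC, $\rho_0=[1-2f]$. The channel and $L$ are fixed throughout, and constants may depend on them.

As $N\to\infty$, BP is described by density evolution [12], which is the iteration of the saddle-point equations of [1]. Starting from $\hat\pi_0=\hat\rho_0=[0]$,

$$\begin{aligned}\pi_n&=\sum_Cw_C\,\pi_0*\hat\pi_n^{*(C-1)},&\rho_n&=\rho_0*\hat\rho_n^{*(L-1)},\\ \hat\pi_{n+1}&=\pi_n^{\otimes(K-1)}\otimes\rho_n^{\otimes L},&\hat\rho_{n+1}&=\pi_n^{\otimes K}\otimes\rho_n^{\otimes(L-1)}.\end{aligned}\tag{4}$$

The four sequences increase to a fixed point. We call the ensemble *decodable* if $\hat\pi_n\to[1]$. All four then tend to $[1]$, the ferromagnetic state, and the bit error probability vanishes. The spinodal point is the noise level at which decodability is lost. Finally, $\Delta(p)=R_c-\sup R$, where the supremum is over all decodable choices of $K$ and $(w_C)$, and is taken to be zero if there are none.

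## 3. Equilibrium of the noise bits

The noise bits feel the message only through $\sigma=\pi_n^{\otimes K}$. They evolve by

$$T_\sigma\rho=\rho_0*\big(\sigma\otimes\rho^{\otimes(L-1)}\big)^{*(L-1)}.$$

When $p$ is small, undecoded bits of total load $\lambda$ give $\sigma\approx[e^{-2\lambda}]$. We therefore study $T_{[t]}$, under the condition

$$\kappa_L\beta<1,\qquad\kappa_L=(L-1)^2\max_{0\le v\le1}v^{\frac{L-2}{L-1}}(1-v)^{\frac{L-2}2}.\tag{A}$$

In particular $\kappa_2=1$ and $\kappa_3=2$. The next proof uses the method of contracting $B$ on ordered pairs, as in [15].

**Lemma 1.** *Assume (A). Then $T_{[t]}$ has a unique fixed point $\rho^t$, which increases continuously from $\rho_0$ to $[1]$ as $t$ goes from 0 to 1. Fixed points of $T_\sigma$ are $\succeq\rho^t$ if $\sigma\succeq[t]$, and they converge to $\rho^t$ if $\sigma\to[t]$.*

*Proof.* For $|y|\le1$, the function $x\mapsto y^2\sqrt{1-x^2}-\sqrt{1-y^2x^2}$ is concave. Hence, for $\rho\preceq\rho'$ and any law $c$,

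$$B(c\otimes\rho)-B(c\otimes\rho')\le m_1(c)\,[B(\rho)-B(\rho')].$$

Put $a_s=(1-s)\rho+s\rho'$, $q=m_1(a_s)$ and $v=t^2q^{L-1}$. Differentiating $B(T_{[t]}a_s)=\beta B([t]\otimes a_s^{\otimes(L-1)})^{L-1}$ gives

$$-\frac d{ds}B(T_{[t]}a_s)\le\beta(L-1)^2(1-v)^{\frac{L-2}2}\,t^2q^{L-2}\,[B(\rho)-B(\rho')].$$

Since $t^2q^{L-2}\le v^{(L-2)/(L-1)}$, the difference in $B$ contracts by the factor $\kappa_L\beta$.

The iterates from $[0]$ and $[1]$ thus converge to ordered fixed points with equal $B$. These coincide, by strict concavity of $\sqrt{1-x^2}$, and every fixed point lies between them. The order statements follow by monotone iteration from $[0]$. The continuity statements follow from compactness and uniqueness. ∎

Some restriction on the noise is needed when $L\ge3$. By (2), $I_n=\ln2-H(\rho_n)$ then obeys $I_{n+1}\le R_c+2(L-1)I_n^2$. If $R_c\le1/[8(L-1)]$, this keeps $I_n\le2R_c$, and no ensemble is decodable.

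For $t=e^{-2\lambda}$ let $\psi_\lambda=[t]\otimes(\rho^t)^{\otimes L}$. This is the law that a check sends to a message bit at load $\lambda$. Its field satisfies $|h|\le\ln\coth\lambda$ and has mean

$$G(\lambda)=\sum_{r\ge1}\frac2{2r-1}\,e^{-4r\lambda}\,m_r(\rho^t)^L.\tag{5}$$

The function $G$ is positive, continuous and strictly decreasing on $(0,\infty)$, with $G(\lambda)\le\ln\coth\lambda$. It depends only on the channel and on $L$.

**Lemma 2.** *Under (A), $\int_0^\infty G(\lambda)\,d\lambda=R_c$.*

*Proof.* For a bit with prior $a$ and weight $C$, put $V(b)=a*b^{*(C-1)}$ and $U(b)=C^{-1}H(a*b^{*C})-H(b)$. By (2), along $b_s=(1-s)b+sb'$,

$$\frac d{ds}U(b_s)=\sum_r\gamma_r\,m_r(V(b_s))\,\delta_r,\qquad\delta_r=m_r(b')-m_r(b).$$

So for $b\preceq b'$,

$$\sum_r\gamma_rm_r(V(b))\,\delta_r\le U(b')-U(b)\le\sum_r\gamma_rm_r(V(b'))\,\delta_r.\tag{6}$$

The total change is $U([1])-U([0])=\ln2-H(a)/C$.

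Take $a=\rho_0$, $C=L$ and the path $b=[t]\otimes(\rho^t)^{\otimes(L-1)}$, on which $V(b)=\rho^t$. Write $v_r(t)=m_r(\rho^t)$, a continuous increasing function. Summing (6) over finer and finer partitions gives

$$L\ln2-H(\rho_0)=\sum_r\gamma_r\int_0^1Lv_r\,d(t^{2r}v_r^{L-1})=(L-1)\ln2+\sum_r\gamma_r\int_0^1v_r^L\,d(t^{2r}).$$

The second step uses $Lv\,d(\tau v^{L-1})=(L-1)\,d(\tau v^L)+v^Ld\tau$. By (5), the last sum is $\int_0^\infty G$. ∎

## 4. Belief propagation at strong bias

A non-zero message bit must overcome a prior field $\ell$. At load $\lambda$, its checks supply a field of about $CG(\lambda)$. The next two lemmas turn this comparison into criteria for success and failure.

**Lemma 3.** *Assume (A), fix $0<\alpha<1/2$ and put $\eta=\ell^{-\alpha}$. For all small $p$, an ensemble with $Kp\le\ell$ is decodable if every weight in use satisfies*

$$(C-1)\,G(\Lambda_C+\eta)\ge(1+\eta)\,\ell.\tag{7}$$

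*Proof.* Let $(\pi,\rho,\hat\pi,\hat\rho)$ be the limit of (4), and let $\lambda=Ke(\pi)\le Kp$. Then $\pi^{\otimes K}\succeq[(1-2\lambda/K)^K]\succeq[e^{-2\lambda-\eta}]$. Lemma 1 gives $\hat\pi\succeq\psi_{\lambda'}$ for every $\lambda'\ge\lambda+\eta/2$.

Consider a weight with $\Lambda_C\ge\lambda-\eta/2$, and take $\lambda'=\Lambda_C+\eta$. Under $\psi_{\lambda'}$ we have $|h|\le\ln\coth\eta\le\ln\ell-2$. Symmetry gives $\mathbb Eh=\mathbb E|h|\tanh(|h|/2)$, and $|h|\le(2+|h|)\tanh(|h|/2)$. Hence $\mathbb Eh^2\le G(\lambda')\ln\ell$. With $s=\eta/(4\ln\ell)$,

$$\mathbb Ee^{-sh}\le1-sG(\lambda')+s^2\mathbb Eh^2\le e^{-s(1-\eta/4)G(\lambda')}.$$

Now use (3), (7) and $\min(1,y)\le y^s$. The outgoing error of such a bit is at most $p\epsilon$, where $\epsilon=\exp[-\eta^2\ell/(8\ln\ell)]$.

The remaining weights have error at most $p$ and total load at most $(\lambda-\eta/2)_+$. Thus $\lambda\le(\lambda-\eta/2)_++\ell\epsilon$. Since $\ell\epsilon<\eta/2$, this forces $\lambda\le\ell\epsilon$.

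It remains to remove this residual error. Put $a=B(\hat\pi)$, $b=B(\hat\rho)$ and $u=B(\pi^{\otimes K})\le2\sqrt\lambda$. By Lemma 1, $b\to0$ as $p\to0$, so $(L-1)B(\rho)=(L-1)\beta b^{L-1}\le\beta b$. Subadditivity gives

$$b\le u+\beta b,\qquad a\le u+2\beta b\le Au,\qquad A=\frac{1+\beta}{1-\beta}.$$

In particular $a\le\ell^{-2}$. By (7), every weight has $C-1\ge\ell/\ln\ell$. Therefore

$$a\le AKB(\pi)\le AKa^{\ell/\ln\ell}\le AK\ell^2e^{-2\ell}\,a.$$

As $K\le2\ell e^\ell$, we conclude that $a=0$. ∎

The failure criterion does not need (A). Given $\lambda>0$ and $0<\epsilon<1$, put

$$\sigma=(1-\epsilon)[e^{-2\lambda}]+\epsilon[1],\qquad\rho^\sigma=\lim_{n\to\infty}T_\sigma^n\rho_0.$$

Let $\Sigma$ be the sum of $C-1$ independent fields drawn from $\hat\pi^\sigma=\sigma\otimes(\rho^\sigma)^{\otimes L}$.

**Lemma 4.** *An ensemble is not decodable if, for some such $\lambda$ and $\epsilon$, some integer $C\ge2$ and some $u,\mu>0$,*

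$$\lambda<\mu\le(1-1/K)\,\Lambda_C\,\mathbb P(|\Sigma|\le\ell-u),\qquad e^u(\mu-\lambda)^2\ge2\mu\ln(1/\epsilon).$$

*Proof.* We show by induction that $\hat\pi_n\preceq\hat\pi^\sigma$ and $\rho_n\preceq\rho^\sigma$. This holds at $n=0$. If it holds at $n$, then

$$\pi_n\preceq w\,\pi_0*(\hat\pi^\sigma)^{*(C-1)}+(1-w)[1],\qquad w=\Lambda_C/(Kp).$$

Draw a message from the right-hand side. Set $Z'=Z$ if it comes from the first component and has $|\Sigma|\le\ell-u$, and $Z'=0$ otherwise. Then $0\le Z'\le e^{-u}$. Given a value of $|\Sigma|$ below $\ell$, the best guess follows the prior and errs with probability $p$. Hence $\mathbb EZ'=wp\,\mathbb P(|\Sigma|\le\ell-u)$.

The product of $K-1$ such messages has modulus at most $\exp(-2\sum_jZ'_j)$, and this sum has mean $\mu'\ge\mu$. The bound $\mathbb Ee^{-sZ'}\le\exp(-s\mathbb EZ'+s^2\mathbb EZ'^2/2)$, valid for $s\ge0$, yields

$$\mathbb P\Big(\sum_jZ'_j<\lambda\Big)\le\exp\Big[-\frac{e^u(\mu'-\lambda)^2}{2\mu'}\Big]\le\epsilon.$$

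Thus $\pi_n^{\otimes K}\preceq\pi_n^{\otimes(K-1)}\preceq\sigma$, and (4) completes the induction. Since $\hat\pi^\sigma\ne[1]$, decoding fails. ∎

We record two consequences for small $p$. If the ensemble is decodable and $p\ell\le\Lambda\le\Lambda_C$, then

$$\ell\le(C-1)\ln\coth[(1-3/\ell)\Lambda]+\ln^+\frac{2\ell^2\ln(C\ell)}\Lambda.\tag{8}$$

Otherwise Lemma 4 would apply with

$$\lambda=(1-3/\ell)\Lambda,\quad\mu=(1-2/\ell)\Lambda,\quad\epsilon=1/(C\ell),\quad u=\ell-(C-1)\ln\coth\lambda.$$

Indeed $K\ge\ell$, and with probability at least $1-1/\ell$ none of the fields in $\Sigma$ uses the component $[1]$ of $\sigma$.

Second, every decodable ensemble satisfies

$$\Lambda_C\le\exp\Big(-\frac{\ell-3\ln\ell}C\Big)\qquad\text{for }2\le C\le\frac\ell{2\ln\ell}.\tag{9}$$

If not, take $\Lambda$ equal to the right-hand side, which lies in $[p\ell,1/\ell]$. Since $\ln\coth\lambda\le\ln(1/\lambda)+\lambda$, the right-hand side of (8) is then at most $\ell-\ln\ell+O(\ln\ln\ell)$, a contradiction.

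## 5. The spinodal point: regular vs. irregular codes

Criterion (7) suggests giving the weight $\ell/G(\lambda)$ to the bits at cumulative load $\lambda$. By (1), the rate is then the area under $G$, which Lemma 2 identifies with the capacity.

**Theorem 1.** *Under (A), $\Delta(p)\le\ell^{-1/2+o(1)}$ as $p\to0$. This is achieved with $K=\lceil(\ln\ell)/p\rceil$.*

*Proof.* Take $\eta$ as in Lemma 3. Divide the ones of $\boldsymbol C_s$ into $k=\lceil Kp/\eta\rceil$ equal groups, put $\lambda_i=iKp/k$, and give group $i$ the column weight

$$C_i=1+\left\lceil\frac{(1+\eta)\,\ell}{G(\lambda_i+\eta)}\right\rceil.$$

These weights are non-decreasing in $i$. For a weight $C$ in use, $\Lambda_C$ is the largest $\lambda_i$ with $C_i=C$. So (7) holds and the ensemble is decodable.

As $G(\eta)\le\ln\ell$, we have $C_i\le(1+2\eta)\ell/G(\lambda_i+\eta)$. Then (1), Lemma 2 and $G\le\ln\coth$ give

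$$R\ge\frac1{1+2\eta}\int_{2\eta}^{\ln\ell}G(\lambda)\,d\lambda=R_c-O(\eta\ln\ell).$$

This holds for every $\alpha<1/2$. ∎

For $L=2$ on the BSC, the spinodal noise level can therefore be brought arbitrarily close to Shannon's limit at every rate.

We next fix the number $k$ of weights. Regular codes have $k=1$, and the elite and ordinary construction of [1] has $k=2$. Define

$$R_k=\sup_{0=\lambda_0<\lambda_1<\dots<\lambda_k}\ \sum_{i=1}^k(\lambda_i-\lambda_{i-1})\,G(\lambda_i).$$

This is the largest area of a $k$-step staircase under $G$.

**Theorem 2.** *Assume (A), fix $k$ and let $p\to0$.*

*(i) Consider ensembles with weights $C_1<\dots<C_k$ such that $C_i/\ell\to c_i$ and $\Lambda_{C_i}\to\lambda_i$, with all limits in $(0,\infty)$. They are eventually decodable if $\min_ic_iG(\lambda_i)>1$, and eventually not decodable if $\min_ic_iG(\lambda_i)<1$.*

*(ii) The supremum of the rates of all decodable ensembles with at most $k$ weights tends to $R_k$.*

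*(iii) There are constants $A_1,A_2>0$, independent of $k$, with $A_1/k\le R_c-R_k\le A_2/k$.*

*Proof.* (i) Success follows from Lemma 3. For failure we prove the following uniform statement, which suffices by continuity of $G$:

$$\text{if }cG(\lambda_*)<1,\text{ then for small }p\text{ no ensemble with }\Lambda_{\lfloor c\ell\rfloor}\ge\lambda_*\text{ is decodable.}\tag{10}$$

Choose $\lambda<\mu<\lambda_*$ and $\delta>0$ with $cG(\lambda)<1-\delta$. In Lemma 4 take $C=\lfloor c\ell\rfloor$, $u=\delta\ell$ and $\epsilon=\ell^{-2}$. With probability $1-O(1/\ell)$, no field in $\Sigma$ uses the component $[1]$. Conditionally on this, the fields are independent and uniformly bounded, and their mean tends to $G(\lambda)$ by Lemma 1. Chebyshev's inequality gives $\mathbb P(|\Sigma|\le\ell-u)\to1$. Since $K\ge\lambda_*/p\to\infty$, Lemma 4 applies.

(ii) For the lower bound, apply (i) to a nearly optimal staircase, with $c_i$ slightly above $1/G(\lambda_i)$.

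For the upper bound, take any sequence of decodable ensembles. Pass to a subsequence on which the number of weights is constant and each $\Lambda_{C_i}$ has a limit $\lambda_i\in[0,\infty]$. If $0<\lambda_i<\infty$, then (10) gives $\limsup\ell/C_i\le G(\lambda_i)$.

If $\lambda_i$ is $0$ or $\infty$, then $\ell\Lambda_{C_i}/C_i\to0$. Otherwise $C_i=O(\ell\Lambda_{C_i})$ along a subsequence, so $\Lambda_{C_i}\ge p\ell$, and the right-hand side of (8) at $\Lambda=\Lambda_{C_i}$ is $o(\ell)$. Such weights therefore contribute nothing to the limiting rate, and (1) gives $\limsup R\le R_k$.

(iii) By (5), $G(\lambda)-G(\lambda')\ge a(\lambda'-\lambda)$ for $0<\lambda<\lambda'\le1$, where $a=8e^{-4}m_1(\rho_0)^L$. A staircase divides $(0,1]$ into at most $k+1$ intervals. On an interval of length $d$ it misses an area of at least $ad^2/2$. The total missed is at least $a/[2(k+1)]$.

Conversely, let $b_j=2^j\ln\coth2^j$ for $j\in\mathbb Z$, so that $S=\sum_j\sqrt{b_j}$ is finite. Place $n_j=\lfloor k\sqrt{b_j}/S\rfloor$ equal steps in $[2^j,2^{j+1}]$. The area missed there is at most $2b_j/(n_j+1)$, also when $n_j=0$. These bounds sum to at most $2S^2/k$. ∎

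The limiting spinodal point is thus given by $\min_ic_iG(\lambda_i)=1$. Each group must be decodable when the heavier groups are known, while it and the lighter groups act as noise. This agrees with the order of decoding, elite bits first, observed in [1].

## 6. The approach to Shannon's limit

At a given $p$ the staircase cannot be refined indefinitely, because the weights are integers. We now show that no choice of $K$ and $(w_C)$ avoids the resulting loss.

**Theorem 3.** *Fix $L$ and any channel with $0<\beta<1$. For all sufficiently small $p$,*

$$\Delta(p)\ge\ell^{-405}\quad\text{if }L\ge3,\qquad\Delta(p)\ge e^{-A\sqrt\ell}\quad\text{if }L=2,$$

*where $A$ depends only on the channel.*

If $K=1$ then $R\le H_2(p)/2\to0$, so we assume $K\ge2$. We first show that any rapid move of density evolution costs rate, and then exhibit such a move in each case.

### 6.1 The cost of a jump

For $a\preceq b$ let $d(a,b)=\max_z[F_a(z)-F_b(z)]$. Integration by parts gives

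$$1-m_1(a)=8\int_0^{1/2}F_a(z)\,dz,\qquad B(a)=\frac12\int_0^{1/2}\frac{F_a(z)\,dz}{[z(1-z)]^{3/2}}.$$

The difference $F_a-F_b$ is 1-Lipschitz and lies between $0$ and $\min(z,d(a,b))$. Therefore

$$m_1(b)-m_1(a)\ge4\,d(a,b)^2,\qquad B(a)-B(b)\le6\sqrt{d(a,b)}.\tag{11}$$

**Lemma 5.** *For a decodable ensemble with $K\ge2$ and $p\le1/20$, and all $n\ge0$ and $\tau\ge1$,*

$$R_c-R\ge\frac{d(\hat\pi_n,\hat\pi_{n+\tau})^4}{2\tau}.$$

*Proof.* For each $r$, let $u_n,v_n,\hat u_n,\hat v_n$ be the values of $m_r$ on $\pi_n,\rho_n,\hat\pi_n,\hat\rho_n$. Sum the lower bound in (6) along (4), with coefficient $Kw_C$ for message bits of weight $C$ and $L$ for noise bits. This gives

$$(K+L)\ln2-R-H(\rho_0)\ge\sum_r\gamma_r\sum_{n\ge0}\big[Ku_n(\hat u_{n+1}-\hat u_n)+Lv_n(\hat v_{n+1}-\hat v_n)\big].$$

Put $q_n=u_n^Kv_n^L$ and $q_{-1}=0$. The bracket equals $(K+L-1)(q_n-q_{n-1})+Q_n$, where $Q_0=q_0$ and, for $n\ge1$,

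$$Q_n=q_{n-1}\big[(1+a)^K(1+b)^L-1-Ka-Lb\big],\qquad a=\frac{u_n}{u_{n-1}}-1,\quad b=\frac{v_n}{v_{n-1}}-1.$$

Since $a,b\ge0$, every $Q_n$ is non-negative. Also $q_n\to1$. Keeping the terms $Q_n$ only for $r=1$, we obtain $R_c-R\ge\frac12\sum_nQ_n$.

For $K,L\ge2$, the quadratic terms give $Q_n\ge q_{n-1}(Ka+Lb)^2/4$. As $Q_n\le1$,

$$q_n-q_{n-1}=Q_n+q_{n-1}(Ka+Lb)\le3\sqrt{Q_n},$$

and the final bound also holds at $n=0$. Moreover $\hat u_{n+1}-\hat u_n\le(q_n-q_{n-1})/u_0$, with $u_0=(1-2p)^2$. Hence

$$R_c-R\ge\frac{(1-2p)^4}{18}\sum_n(\hat u_{n+1}-\hat u_n)^2.$$

The Cauchy–Schwarz inequality and (11) finish the proof. ∎

In particular $R\le1$, so (1) gives

$$\Lambda_C\le C/\ell\quad\text{for every }C.\tag{12}$$

### 6.2 Codes with $L\ge3$

Take a decodable ensemble, and set

$$C_0=\Big\lfloor\frac\ell{100\ln\ell}\Big\rfloor,\qquad\nu=\exp\Big(-\frac{\ell-3\ln\ell}{C_0}\Big),\qquad g=\frac{\ell+10\ln\ell}{C_0+1},\qquad y=\frac1{1+e^g}.$$

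Both $\nu$ and $y$ equal $(1+o(1))\ell^{-100}$. The identity $\ln(1/\nu)-g=[\ln(1/\nu)-13\ln\ell]/(C_0+1)$ shows that

$$y\ge\nu\,\big(1+\ell^{-1}\ln^2\ell\big).\tag{13}$$

Using (9) for $j\le C_0$ and (12) for $j>C_0$, we also have

$$\Lambda_{C_0+j}\le2^j\nu\qquad(j\ge0).\tag{14}$$

Let $W(y,\epsilon)=(1-\epsilon)[1-2y]+\epsilon[0]$. For this law $F(z)=\min\{z,\ \epsilon z+(1-\epsilon)y\}$. Put $c=W(y,\ell^{-4})$, and let $n\ge1$ be the first time at which $\hat\pi_n\succeq c$. It exists because $e(\hat\pi_n)\to0$. We show that the error level falls from $y$ to about $\nu$ within six further iterations.

*Message bits.* Degrade the inputs of all message bits to $c$. Each input field is then $g$, $0$ or $-g$. Call it bad if it is not $g$, which has probability at most $2\ell^{-4}$.

Suppose a decision rule abstains with probability $\epsilon_1$ and guesses wrongly with probability $\epsilon_2$. Then the outgoing law has $F(z)\le\epsilon_1z+\epsilon_2$, because $Z$ is the conditional error of the best guess. We choose a rule for each weight, and total the probabilities with coefficients $Kw_C$.

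* For $C\le C_0$, guess zero. The total error is $\Lambda_{C_0}\le\nu$.

* For $C=C_0+1$ and $C_0+2$, abstain if the incoming log-likelihood ratio in favour of a one is at least $C_0g$, and otherwise guess zero. By Markov's inequality, abstention has probability at most $p+(1-p)e^{-C_0g}\le2pe^g\ell^{-10}$. By (14) and $\nu e^g\le1$, its total is at most $8\ell^{-10}$. An error needs a non-zero bit and a bad input, so the total error is $O(\nu\ell^{-3})$.

* For $C=C_0+j$ with $j\ge3$, use the best guess. With $b$ bad inputs, the incoming field is at least $\ell+(j-2-2b)g$. Since $e^g\ge\ell$, (3) bounds the error by
$$p\,\mathbb E\,\ell^{2b+2-j}\le p\,\ell^{2-j}(1+2\ell^{-2})^{C_0+j}\le p\,2^j\ell^{2-j}.$$
By (14), the total over $j\ge3$ is $O(\nu/\ell)$.

Subadditivity of $F$ now gives

$$\pi_n^{\otimes K}\succeq\sigma:=W(\nu',8\ell^{-10}),\qquad\nu'=\nu\,(1+O(1/\ell)).$$

By monotonicity, the same holds at all later times.

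*Noise bits.* We have $\rho_n\succeq\rho_{n-1}\succeq\hat\pi_n\succeq c$, and hence $\rho_{n+5}\succeq T_\sigma^5c$. This expression contains a bounded number of copies of $\sigma$. It therefore agrees with $T_{[1-2\nu']}^5c$ except on an event of probability $O(\ell^{-10})$. As $L\ge3$,

$$B(T_{[1-2\nu']}a)\le\big(2\sqrt{\nu'}+(L-1)B(a)\big)^2.$$

Five iterations take $B(c)\le2\ell^{-4}$ to $O(\ell^{-100})$. Since $B\ge\mathbb E\sqrt Z$, Markov's inequality shows that $Z\le\ell^{-150}$ under $T_\sigma^5c$, except with probability $O(\ell^{-10})$. The check update then gives

$$\hat\pi_{n+6}\succeq W(\nu'+L\ell^{-150},\ \ell^{-4}).$$

*The jump.* By the choice of $n$, there is a $z$ with $F_{\hat\pi_{n-1}}(z)>F_c(z)$. Every law has $F(z)\le z$, so $z>y$. At this $z$, (13) gives

$$F_{\hat\pi_{n-1}}(z)-F_{\hat\pi_{n+6}}(z)\ge(1-\ell^{-4})(y-\nu'-L\ell^{-150})\ge\ell^{-101}.$$

Lemma 5 with $\tau=7$ yields $R_c-R\ge\ell^{-404}/14\ge\ell^{-405}$. ∎

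### 6.3 Codes with $L=2$

Here the noise bits respond linearly to small errors, so we use smaller weights, whose decoding levels are further apart. For a small constant $\delta>0$ put

$$C_0=\lfloor\delta\sqrt\ell\rfloor,\qquad\theta=\exp\Big(-\frac\ell{2C_0+1}\Big).$$

For a decodable ensemble and small $p$, (9) gives $\Lambda_{C_0}\le e^{-1/(3\delta^2)}\theta^2$ and $\Lambda_{C_0+2}=O(\theta^2)$. Let $n\ge1$ be the first time at which $B(\hat\pi_n)\le\theta$.

Condition on the weights of the $K$ message bits in a check. Apply $B\le2\sqrt e$ to the product of those with weight at most $C_0$, and subadditivity to the others. Averaging, with Jensen's inequality and $B(\pi_0)=2p\,\theta^{-C_0-1/2}$, gives

$$u:=B(\pi_n^{\otimes K})\le2\sqrt{\Lambda_{C_0}}+2\sum_{j\ge1}\Lambda_{C_0+j}\,\theta^{j-3/2}.$$

The sum is $O(\theta^{3/2})$, where (12) is used for $j\ge3$. Thus $u\le3e^{-1/(6\delta^2)}\theta$ for small $p$.

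We have $B(\rho_n)\le\theta$, and $B(\rho_{i+1})\le\beta[u+B(\rho_i)]$ for $i\ge n$. Hence

$$B(\hat\pi_{n+\tau+1})\le\frac{3u}{1-\beta}+2\beta^\tau\theta\le\frac\theta2$$

for suitable $\delta$ and $\tau$ depending only on $\beta$. Since $B(\hat\pi_{n-1})>\theta$, (11) gives $d(\hat\pi_{n-1},\hat\pi_{n+\tau+1})\ge(\theta/12)^2$. Lemma 5 bounds $R_c-R$ below by a constant times $\theta^8=e^{-O(\sqrt\ell)}$. This completes the proof of Theorem 3. ∎

## 7. Conclusions

Under condition (A), which covers every non-trivial channel when $L=2$, bias and column irregularity together bring the spinodal point of check-regular MN codes to Shannon's limit. A single curve $G$ governs the strong-bias limit. Its reciprocal gives the column weights, its area is the capacity, and the best $k$-step staircase under it gives the best rate with $k$ weights.

The cost lies in the check degree. By Theorem 1, a gap $\Delta$ is reached with $\ln K\le\Delta^{-2-o(1)}$. Conversely $K\ge2R/H_2(p)$. So, within the range of small $p$ covered by Theorem 3, a small gap forces $\ln K$ to be at least of order $\Delta^{-1/405}$ for $L\ge3$, and of order $\ln^2(1/\Delta)$ for $L=2$. Strong bias therefore cannot reproduce the polynomial degrees that irregular checks allow [8].

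Our results concern density evolution, and hence bit error at infinite length. They make no claim about moderate bias. The true exponent for $L\ge3$ remains open, as does the question of whether $L=2$ permits a gap smaller than every negative power of $\ell$.
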